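# Transformers are Near-Minimax In-context Estimators for Unknown Time-Varying Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context estimation (ICE) asks a transformer to recover a transmitted symbol from a prompt of pilots, without being told the law of the channel. Its known optimality guarantee concerns a constant channel and an infinite prompt. We give a finite-prompt theory for stationary Gaussian fading with an arbitrary unknown spectrum, covering multiple antennas, arbitrary constellations and colored interference. For each prompt length $N$, one softmax transformer with $\mathrm{polylog}(N)$ parameters comes within $K\,\mathrm{polylog}(N)/N$, in cross-entropy, of a receiver that knows the channel law and the infinite past. Here $K$ counts the smooth pieces of the spectrum. No mixing, bounded-density or separation condition is needed. For Clarke's model the gap is $\mathrm{polylog}(N)/N$, uniformly in the unknown velocity. The bound is minimax optimal up to logarithms, and minimizers of the training loss attain it on average. In contrast, any recurrent or single-layer attention receiver with $b\ll N/\log^2N$ bits of state has a gap of order at least $1/(\sqrt{bN}\log N)$ on some single-ray channel.

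## 1 INTRODUCTION

A trained transformer can adapt to a task described only by the examples in its prompt (Brown et al., 2020; Garg et al., 2022). Kunde et al. (2025) observed that a wireless receiver faces such a task. The pilots are the examples, the latest received signal is the query, and the law of the channel is a latent context. They called this problem **in-context estimation (ICE)**. They proved that one softmax attention layer gives the true posterior when the channel is constant, the constellation has constant modulus, the noise covariance is fixed, and the prompt is infinite.

Their experiments suggest much more. On time-varying channels with unknown velocity, deep transformers approached the posterior that is given the context. They did so for 16-QAM as well, and they outperformed recurrent networks. This leads to the question we study.

> *Can one small transformer, given finitely many pilots, match the context-aware posterior on time-varying channels whose statistics it has never been told? How many pilots does this take, and could a simpler architecture do the same?*

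Three features make the question difficult. First, Doppler spectra are singular. Clarke's spectrum is unbounded and discontinuous, and a single ray does not mix at all, so no two parts of the prompt need be nearly independent. Second, a pilot reveals only one projection of the channel. The optimal filter therefore changes with the pilot sequence, and the spectrum need not be identifiable. Third, the posterior involves ill-conditioned linear systems as large as the prompt.

We prove the following.

- **Context-aware performance at finite prompt length.** One transformer of polylogarithmic size has gap $K_N(\mu)\,\mathrm{polylog}(N)/N$ for every spectral measure $\mu$ of bounded power, where $K_N(\mu)$ is the complexity in Definition 2 (Theorem 5). This gives nearly parametric rates for mixtures of rays and Clarke clusters, and nonparametric rates for smooth spectra (Corollary 6).
- **Training.** For a prior on contexts of complexity at most $K$, any minimizer of the empirical cross-entropy attains this rate on average from $N/K$ training prompts (Theorem 7).
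- **Optimality and separation.** No receiver beats the rate $K/N$ (Theorem 8). Recurrent and single-layer receivers need $N/\mathrm{polylog}(N)$ bits of state to attain it, even for one ray (Theorem 9).

The main work is to design and analyze a receiver that runs in polylogarithmically many parallel rounds. Turning such an algorithm into a transformer is a known technique (Giannou et al., 2023; Sanford et al., 2024). Appendix A discusses earlier work and the other tools we borrow.

## 2 PROBLEM FORMULATION: ICE UNDER UNKNOWN FADING

**Notation.** We write $[n]=\{0,\dots,n-1\}$, $e(x)=e^{2\pi i x}$ and $L=\log N$. Frequencies lie in $\mathbb T=[0,1)$, taken modulo 1. For $B\succ0$, let $\|A\|_B=\|B^{-1/2}AB^{-1/2}\|_F$. We fix an alphabet size $S\ge2$, a number $d$ of receive antennas and a power bound $P>0$, and set $p=Sd$. The constants $c,C$ and those in $O(\cdot)$ depend only on $(S,d,P)$, and $N$ is larger than such a constant. We write $a\lesssim b$ for $a\le L^Cb$.

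**Definition 1. (ICE under stationary fading)** A *context* is a $p\times p$ positive semidefinite matrix measure $\mu$ on $\mathbb T$ with $\operatorname{tr}\mu(\mathbb T)\le P$. Let $h_t=(h_t(s))_{s\in[S]}\in\mathbb C^p$ be the centered, circularly symmetric, stationary Gaussian process with $\mathbb E h_th_0^*=\int e(t\omega)\,d\mu$. The receiver observes
$$y_t=h_t(s_t)+z_t .$$
The symbols $s_t$ are i.i.d. uniform on $[S]$, the $z_t$ are i.i.d. $\mathcal{CN}(0,I_d)$, and $h,s,z$ are independent. A *receiver* maps the examples $(y_t,s_t)_{t\in[N]}$ and the query $y_N$ to a distribution $q$ on $[S]$. Its loss is $\mathcal L_N(q;\mu)=-\mathbb E\log q(s_N)$.

The choice $h_t(s)=\mathbf H_tx_s+n_t$ gives a MIMO channel with any constellation $\{x_s\}$, any space-time correlation, and stationary Gaussian interference $n_t$. The receiver knows none of these. Since $n_t$ may be white, it needs only a lower bound on the noise covariance.

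**Optimal estimation:** A receiver that knows $\mu$ attains $\mathbb H_N(\mu)=\mathbb H[s_N\mid y_{0:N},s_{0:N-1}]$. This is the context-aware posterior, CA-Post, of Kunde et al. With the infinite past it attains $\mathbb H_\infty(\mu)=\mathbb H[s_N\mid y_{\le N},s_{<N}]\le\mathbb H_N(\mu)$. We prove upper bounds against $\mathbb H_\infty$ and lower bounds against $\mathbb H_N$, so every result holds for both benchmarks.

Let $v_t=h_t+\zeta_t$ with independent white noise $\zeta_t\sim\mathcal{CN}(0,I_p)$, and let $X_t$ be the $d\times p$ matrix that selects block $s_t$. We may take $y_t=X_tv_t$. The spectral measure of $v$ is $\nu=\mu+I\,d\omega$. Let $f\succeq I$ be the density of its absolutely continuous part.

**Definition 2. (Complexity of a context)** Put $r=\lceil L^2\rceil$. An interval $A\subset[0,1)$ is *regular* if $\nu$ is absolutely continuous on $A$ and there are $B\succ0$ and a Hermitian matrix polynomial $g$ of degree at most $r$ such that
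$$B\preceq f,g\preceq 2B\ \text{ on }A,\qquad \int_A\|f-g\|_B^2\le 1/N .$$
We let $K_N(\mu)$ be the smallest size of a partition of $[0,1)$ into intervals that are each regular or of length at most $1/N$.

Always $K_N(\mu)\le N$. Nothing is required of $\mu$ on the short intervals, and $B$ may be ill-conditioned.

## 3 ICE WITH A MULTI-LAYER SOFTMAX ATTENTION TRANSFORMER

Token $t$ consists of the real and imaginary parts of $y_t$, the one-hot code of $s_t$ (zero for the query), the binary digits of $t$, and zero padding. Each layer applies unmasked softmax attention and a token-wise ReLU network, both with residual connections. The output logits are linear in the query token and are clipped to $[-2L,0]$. Let $\mathcal T_N$ be the set of such networks whose depth, width and number of bits per weight are at most $L^{C_1}$, for a large constant $C_1$. Then $\log|\mathcal T_N|\lesssim1$.

We first describe the receiver that the transformer will run. Let $M\in(N/8,N/4]$ be a power of two, and put $\omega_k=k/M$ and $\delta=L^2/M$. Appendix B.1 gives a real window $w$ on $[M]$ with $\sum w_t^2=1$, whose kernel $\kappa(\omega)=|\sum_tw_te(t\omega)|^2$ is at most $N^{-100}$ for $|\omega|>\delta$. Let $\Lambda$ be the least power of two above $L^{C_0}$, for a large constant $C_0$.

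**Splitting the prompt:** Read the first $\lceil3L\rceil$ pilots as a base-$S$ integer and reduce it modulo $M$. The result $\tau$ takes each value with probability at most $2/M$. Relabel time so that the query is at time $\tau$. The receiver uses only the *training window* $\{-2M,\dots,-M-1\}$ and the times $0,\dots,\tau$. Neither contains the pilots that determine $\tau$.

**Estimating the spectrum:** With $u_t=SX_t^*y_t$, compute
$$J_k=\sum_{t\in[M]}w_tu_{t-2M}\,e(-t\omega_k),\qquad \hat D=\Big(1-\frac1S\Big)\sum_{t\in[M]}w_t^2u_{t-2M}u_{t-2M}^* .$$
For a dyadic interval $Q\subset[M]$, let $B_Q$ be the average of $J_kJ_k^*$ over $Q$, and let $g_Q$ be its least-squares fit on $Q$ by a polynomial of degree at most $r$. *Accept* an interval of size $|Q|\ge\Lambda^8$ if
$$B_Q\succeq \tfrac12I,\qquad \tfrac14B_Q\preceq g_Q\preceq4B_Q\ \text{ on }Q,\qquad \sum_{k\in Q'}\|g_Q(k)-g_{Q'}(k)\|_{B_Q}^2\le\Lambda^2\tag{1}$$
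for all dyadic $Q'\subset Q$. To permit rounding, we allow any rule based on the training window that accepts when (1) holds and rejects when an inequality fails by a factor of two. Set $G_k=g_Q(k)$ if $k$ lies in a maximal accepted interval $Q$, and $G_k=(2\Lambda+|J_k|^2)I$ otherwise.

**Computing the posterior:** Let $T_G$ be the block Toeplitz matrix on the times $0,\dots,\tau$ with spectral density $M^{-1}\sum_k\kappa(\omega-\omega_k)G_k$. For each candidate value $s$ of $s_\tau$, put
$$X=\operatorname{diag}(X_0,\dots,X_\tau),\qquad \hat\Sigma_s=X(T_G-I\otimes\hat D)X^* .$$
Let $q(s)$ be proportional to the $\mathcal{CN}(0,\hat\Sigma_s)$ density at $y_{0:\tau}$, or uniform if some $\hat\Sigma_s$ is not positive definite. The output is $q^\flat\propto\max(q,N^{-2})$.

For the analysis, write $K=K_N(\mu)$ and $F_k=(\nu*\kappa)(\omega_k)$. The first lemma bounds the cost of finite frequency resolution and the memory of the channel. Lemmas 1–4 are proved in Appendix B.

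**Lemma 1.** *We have*
$$\frac1M\sum_k\log\det F_k-\int\log\det f\lesssim \frac KM,\qquad \mathcal I:=\mathbb I(v_{[M]};v_{<0})\lesssim K .$$

Random pilots add a constant matrix to the periodogram. Its off-diagonal blocks cannot be estimated in general, because two blocks of $v_t$ are never seen together. For the same reason, they do not affect the posterior. Let $\operatorname{bd}$ denote the block-diagonal part, let $\Gamma_v=\sum_tw_t^2v_{t-2M}v_{t-2M}^*$, and define
$$D=\hat D-\Gamma_v+\operatorname{bd}\Gamma_v,\qquad \hat F_k=G_k-D,\qquad \hat F(\omega)=\frac1M\sum_k\kappa(\omega-\omega_k)\hat F_k .$$
The receiver cannot compute $\hat F$. However, $\operatorname{bd}D=\hat D$, so when $\hat F\succ0$, $q$ is exactly the posterior of the model in which $v$ has spectral density $\hat F$. We measure the error of this model by the Itakura–Saito divergence
$$\mathrm{IS}=\int\operatorname{tr}(\hat F^{-1}d\nu)-p+\int(\log\det\hat F-\log\det f).$$

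**Lemma 2.** *Let $\mathcal E$ be the event that $0\preceq D\preceq\Lambda I$, that $\hat F_k\succeq I/2$ for all $k$, and that $M^{-1}\sum_k\operatorname{tr}G_k\le\Lambda^2$. Then $\mathbb P(\mathcal E^c)\le N^{-50}$, and*
$$\max_k\mathbb E[1_{\mathcal E}\operatorname{tr}(\hat F_k^{-1}F_k)]\lesssim1,\qquad \mathbb E[1_{\mathcal E}\,\mathrm{IS}]\lesssim K/M .$$

The estimate is applied to data that may depend strongly on the training window. The first of these two bounds lets us charge that dependence to $\mathcal I$.

**Lemma 3.** $\mathcal L_N(q^\flat;\mu)-\mathbb H_\infty(\mu)\lesssim K/N$.

**Lemma 4.** *There are an allowed acceptance rule and a network in $\mathcal T_N$ such that, for every context, the logits of the network are within $1/N$ of $\log\max(q,N^{-2})$ with probability at least $1-N^{-2}$.*

**Theorem 5. (Transformers match the context-aware posterior)** *There is a transformer $W^\circ\in\mathcal T_N$ such that, for every context $\mu$,*
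$$\mathcal L_N(W^\circ;\mu)-\mathbb H_\infty(\mu)\le\frac{K_N(\mu)\log^CN}{N}.$$

*Proof.* Take the network of Lemma 4. Its loss and that of $q^\flat$ are both $O(L)$ on every prompt, so their expectations differ by $O(1/N)$. Apply Lemma 3. $\square$

Call $R\lambda$ a *cluster* if $R\succeq0$ is any matrix and $\lambda$ is one of the following probability measures on $\mathbb T$:

- a point mass (a ray);
- the law of $\omega_0+\theta\cos\phi$ with $\phi$ uniform (Clarke);
- the uniform law on an arc;
- a Poisson kernel with any center and width (Gauss–Markov).

**Corollary 6. (Rates for fading models)** *The same transformer $W^\circ$ has gap*

1. *$\lesssim K/N$ if $\mu$ is a sum of $K$ clusters, uniformly in their positions, widths and ranks;*
2. *$\lesssim N^{-2\alpha/(2\alpha+1)}$ if $\mu$ has an $\alpha$-Hölder density;*
3. *$\lesssim N^{-2/3}$ if $\mu$ has a density of bounded variation.*

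*In items 2 and 3 the constants also depend on the smoothness parameters.*

The proof is in Appendix B.6. The time-varying model of Kunde et al. is item 1 with $K=1$, for every velocity and constellation.

We next show that minimizing the training loss gives the same rate.

**Theorem 7. (Minimizer of the training loss)** *Let $\pi$ be a prior supported on contexts with $K_N(\mu)\le K$. Let $\hat W$ minimize over $\mathcal T_N$ the empirical cross-entropy of $n$ independent prompts, each with its own context drawn from $\pi$. Then*
$$\mathbb E\,\mathbb E_{\mu\sim\pi}\big[\mathcal L_N(\hat W;\mu)-\mathbb H_\infty(\mu)\big]\lesssim \frac KN+\frac1n .$$

*Proof.* We follow Barron and Cover (1991). Let $p^*$ be the posterior given $\mu$ and the infinite past. Put $Z_W=\log(p^*(s_N)/q_W(s_N))$ and $\beta_W=-\log\mathbb Ee^{-Z_W/2}$, and let $\bar Z_W$ be the training average of $Z_W$. Then $\mathbb E\sum_We^{n(\beta_W-\bar Z_W/2)}=|\mathcal T_N|$. Jensen's inequality and $\bar Z_{\hat W}\le\bar Z_{W^\circ}$ give
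$$\mathbb E\beta_{\hat W}\le\tfrac12\mathbb EZ_{W^\circ}+n^{-1}\log|\mathcal T_N| .$$
Also $2\beta_W\ge\mathbb E\sum_s(\sqrt{p^*(s)}-\sqrt{q_W(s)})^2$. Clipping gives $p^*/q_W\le SN^2$, and $x\log x-x+1\le O(L)(\sqrt x-1)^2$ on $[0,SN^2]$. Hence $\mathbb EZ_W\le O(L)\beta_W$, and Theorem 5 completes the proof. $\square$

## 4 LIMITS OF OTHER RECEIVERS

Let $\mathcal M_K$ consist of the contexts with the PSK constellation $x_s=e(s/S)$ in which one antenna sees at most $K$ rays with independent Rayleigh gains, and any other antennas see only noise. These contexts have $K_N\le2K+1$. Both results below are proved in Appendix B.7.

**Theorem 8. (Minimax lower bound)** *For every receiver $q$ and every $K\ge1$, some $\mu\in\mathcal M_K$ has*
$$\mathcal L_N(q;\mu)-\mathbb H_N(\mu)\ge c\min\{1,K/N\}.$$

A *$b$-bit one-pass receiver* reads the examples in order and keeps a state in $\{0,1\}^b$. Each update is an arbitrary function of the state, the example, its time index and the query. The output is a function of the final state, the query and the prompt length.

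This class includes recurrent networks, state-space models and causal linear attention with $b$ bits of total state. It also includes a single softmax attention layer, with any number of heads and arbitrary token-wise networks, whose attention sums are accumulated in $b$ bits.

**Theorem 9. (Recurrent and single-layer receivers are suboptimal)** *Let $1\le b\le cN/L^2$, and let $q$ be a $b$-bit one-pass receiver.*

1. *Some $\mu\in\mathcal M_1$ has $\mathcal L_N(q;\mu)-\mathbb H_N(\mu)\ge c/(L\sqrt{bN})$.*
2. *If the updates do not depend on the prompt length, then for each $K\ge1$ there are $n\in[N,2N]$ and $\mu\in\mathcal M_K$ with*
$$\mathcal L_n(q;\mu)-\mathbb H_n(\mu)\ge\frac cL\min\Big\{1,\frac K{\sqrt{bN}}\Big\}.$$

At polylogarithmic size and precision, these architectures have gap at least $N^{-1/2}$ on single-ray channels, while a deep transformer has gap $N^{-1}$, both up to logarithms.

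## 5 CONCLUSION

On stationary Gaussian fading channels of complexity $K$, not knowing the context costs $K/N$ in cross-entropy, up to logarithms. One small transformer achieves this for all contexts at once, and recurrent or single-layer models of similar size cannot.

The results have limits. The logarithmic factors are large, so the bounds describe scaling in $N$ and do not account for performance with ten or twenty pilots. We have not tracked the dependence on $S$, $d$ and $P$. Attention is unmasked within the prompt. Theorem 7 concerns global minimizers, and whether gradient descent finds them remains open.

## A Additional Related Work

### A.1 In-context learning for wireless

Zecchin et al. (2024) and Fan et al. (2025) extend ICE to MIMO and to decision feedback, with the channel fixed within a prompt. Jiang et al. (2025) design attention rules for Gauss–Markov channels and evaluate them experimentally. We know of no earlier finite-prompt guarantee against the context-aware posterior for an unknown Doppler spectrum.

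### A.2 Theory of attention mechanisms

Constructing a transformer and then bounding the risk of the empirical minimizer follows Bai et al. (2023). Gabet et al. (2026) study attention on Gaussian mixtures in the large-prompt limit. Cole et al. (2025) prove a depth separation for linear attention on linear dynamical systems. Wen et al. (2024) separate transformers from recurrent networks on retrieval tasks. Our memory bound adapts the hide-and-seek argument of Shamir (2014).

### A.3 Prediction with an unknown spectrum

Prediction from an estimated spectrum goes back at least to Bhansali (1974). The closest nonparametric result we know is that of Espinasse et al. (2010). For a fully observed scalar process with an $s$-Sobolev spectral density bounded above and below, they obtain excess squared error $(\log N/N)^{(2s-1)/(2s+3)}$. Comte (2001) estimates bounded spectral densities adaptively.

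Tsiamis and Pappas (2023) obtain logarithmic regret for finite-dimensional systems, with constants that depend on the stability of the Kalman filter. Ostrovskii (2024) treats unseparated sinusoids with arbitrary deterministic amplitudes, with one-sided bounds quadratic in their number. Theorem 5 allows atoms, unbounded densities and randomly observed vector processes together.

The test (1) is of the type introduced by Lepski (see Lepski et al., 1997). Rescaling incomplete observations is due to Parzen (1963). The random starting time and the memory term adapt the reduction of Han et al. (2024). The solver combines the formula of Gohberg and Heinig (1974), homotopy as in Pan (2001), and ridge leverage sampling as in Alaoui and Mahoney (2015).

## B Proofs of the theoretical results

### B.1 Standard facts

**(F1) Windows.** For each $1\le m\le M$ there is a real window on $[m]$ with $\sum w_t^2=1$ and $\max w_t^2=O(L^2/m)$, whose kernel $\kappa_m$ is at most $N^{-100}$ for $|\omega|>\delta_m:=L^2/m$.

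For $m\le L^2$ the last condition is empty, and the flat window works. Otherwise let $j=\lceil60L\rceil$ and $n=\lfloor m/j\rfloor$, and take the $j$-fold convolution of the uniform law on $[n]$. Its entries are at most $1/n$, and its squared norm is at least $1/m$. For $|\omega|>\delta_m$ its transform has modulus at most $(2n|\omega|)^{-j}\le e^{-j}$. Normalizing gives the window. The receiver uses $m=M$.

Each kernel is even, is at most $m$, and satisfies $\int\kappa_m=M^{-1}\sum_k\kappa_m(\omega-\omega_k)=1$.

**(F2) Distant frequencies.** For any $a$, the vectors $F_k^{-1/2}\sum_tw_{t-a}v_te(-t\omega_k)$, $k\in[M]$, have a joint covariance of operator norm $O(L^2)$. Indeed, its diagonal blocks are $I$, and its blocks with $|\omega_k-\omega_l|>2\delta$ are $O(N^{-49})$. The same bound holds with $h$ in place of $v$.

**(F3) Polynomials.** Markov's inequality gives $\sup\|g'\|\le(2r^2/\ell)\sup\|g\|$ for a polynomial of degree at most $r$ on an interval of length $\ell$, in any norm. Hence, on a set $Q$ of at least $Cr^2$ consecutive integers,
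$$\|g(k)-g(l)\|\le \frac{Cr^2|k-l|}{|Q|}\max_Q\|g\|,\qquad \max_Q\|g\|^2\le\frac{Cr^2}{|Q|}\sum_Q\|g\|^2 .$$

**(F4) Concentration.** Take independent centered vectors of bounded dimension with sub-Gaussian norms $\lesssim1$. A linear or quadratic form in them deviates from its mean by $\lesssim$ the Euclidean norm of its coefficients, except with probability $N^{-100}$. This follows from Burkholder's moment inequality at order $\lceil100L\rceil$, applied twice for quadratic forms.

**(F5) Szegő's formula** (Wiener and Masani, 1957). Suppose the absolutely continuous part of a spectral measure has density $f\succeq cI$. Then the log-determinant of the one-step prediction error covariance decreases to $\int\log\det f$ as the past grows.

**(F6) Fejér–Riesz factorization** (Rosenblum, 1968). A positive definite matrix trigonometric polynomial $Y$ of degree less than $m$ equals $A^*A$, where $A=\sum_{j<m}A_je(-j\omega)$ and $\log|\det A_0|^2=\int\log\det Y$.

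### B.2 Proof of Lemma 1

Fix a partition attaining $K$. For $m\le M$, put $F=\nu*\kappa_m$ and
$$\gamma=\log\det F-\kappa_m*\log\det f .$$
Let $\sigma$ be either Lebesgue measure or the uniform law on $\{\omega_k\}$. By (F1), $\int\gamma\,d\sigma=\int\log\det F\,d\sigma-\int\log\det f$.

We have $\gamma\le O(L)$ everywhere. The points within $\delta_m$ of an endpoint of the partition therefore contribute $O(KL\delta_m)$. They include all points of the short intervals.

Let $A$ be regular with data $(B,g)$, and let $A^\circ$ be its remaining points. Note that $B\succeq I/2$. For $\omega\in A^\circ$, set
$$\varepsilon(\omega)=\int_A\kappa_m(\omega-\xi)\|f(\xi)-g(\omega)\|_B^2\,d\xi .$$
Up to $O(N^{-100})$ in $\|\cdot\|_B$, the matrix $F(\omega)$ is the mean of $f$ under the probability density proportional to $\kappa_m(\omega-\cdot)1_A$. At matrices above $B$, the Hessian of $-\log\det$ is at most $\|\cdot\|_B^2$. Thus
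$$\gamma(\omega),\ \|F(\omega)-g(\omega)\|_B^2\le O(\varepsilon(\omega)+N^{-90}).$$
Markov's inequality gives $\|g(\xi)-g(\omega)\|_B^2=O(r^2\delta_m/|A|)$ when $|\xi-\omega|\le\delta_m$. Since $\sigma(A^\circ)\le|A|$, we obtain $\int_{A^\circ}\varepsilon\,d\sigma=O(1/N+r^2\delta_m)$. Summing over the partition yields
$$\int\log\det F\,d\sigma-\int\log\det f\lesssim K/m .\tag{2}$$
The case $m=M$ is the first claim. In that case we have also shown that
$$\tfrac12B\preceq F_k\preceq3B\ \text{ for }\omega_k\in A^\circ,\qquad \sum_{\omega_k\in A^\circ}\|F_k-g(\omega_k)\|_B^2\lesssim1.\tag{3}$$

Let $\Sigma_m$ be the error covariance in predicting $v_0$ from the preceding $m-1$ values. Apply (F6) to $Y=F^{-1}*\kappa_m$. Then
$$\operatorname{tr}(A_0\Sigma_mA_0^*)\le\mathbb E\Big|\sum_jA_jv_{-j}\Big|^2=\int\operatorname{tr}(Y\,d\nu)=p ,$$
so $\det(A_0\Sigma_mA_0^*)\le1$. By concavity of $\log\det$,
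$$\log\det\Sigma_m\le-\int\log\det Y\le\int\log\det F .$$
Now (F5) and (2) give $\mathcal I=\sum_{m=1}^M(\log\det\Sigma_m-\int\log\det f)\lesssim K$. $\square$

### B.3 Proof of Lemma 2

Throughout, $A^\circ$ refers to $m=M$. Write $\sum_tw_tv_{t-2M}e(-t\omega_k)$ as a spectral integral, and let $V_k$ be its part over the frequencies within $\delta$ of $\omega_k$. The remainder has covariance $O(N^{-100})$, so $\operatorname{Cov}V_k\succeq F_k/2$. The vector $V_k$ is independent of $(V_l:|\omega_l-\omega_k|>2\delta)$. For a fixed $Y\succ0$, keeping only the largest eigenvalue of the Gaussian quadratic form gives
$$\mathbb P(V_k^*YV_k\le x)\le 2px/\operatorname{tr}(YF_k).\tag{4}$$

*Step 1: a good event.* We claim that the following hold on an event $\mathcal E_0$ of probability at least $1-N^{-50}$.

- **(a)** $|u_t|^2\le\Lambda$ on the training window, $|J_k-V_k|^2\le\Lambda$ for all $k$, and $0\preceq D\preceq\Lambda I$.
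- **(b)** If $A$ is regular and the frequencies of a dyadic $Q$ lie in $A^\circ$, then $\sum_{k\in Q}\|g_Q(k)-g(\omega_k)-D\|_B^2\le\Lambda$.
- **(c)** $B_Q\succeq D+0.9I$ for every dyadic $Q$ with $|Q|\ge\Lambda$.

The logarithmic factors in this step do not depend on $\Lambda$, and we choose $C_0$ to dominate them, with $\Lambda\ge r^2$. Each estimate uses (F4), and there are fewer than $N^2$ of them.

We may assume $|h_t|\lesssim1$ on the training window. Given $h$, the vectors $u_t-h_t$ are independent and centered, with sub-Gaussian norms $\lesssim1$ and covariances $S\operatorname{bd}(h_th_t^*)-h_th_t^*+SI$. Define $\Gamma_h$ in the same way as $\Gamma_v$. Then
$$D_0:=\mathbb E[D\mid h]=S\operatorname{bd}\Gamma_h-\Gamma_h+(S-1)I\succeq I,\qquad\|D-D_0\|\lesssim M^{-1/2}.$$
The windowed transforms of $u-h$ and of $\zeta$ are $\lesssim1$ at each frequency. This proves (a).

Write $J_k=H_k+\Xi_k$, where $H_k$ and $\Xi_k$ are the transforms of $h$ and $u-h$. The windowed transform has operator norm $O(L)$, and $\mathbb E[\Xi_k\Xi_k^*\mid h]=I+D_0$. Hence
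$$J_kJ_k^*-F_k-D_0=(H_kH_k^*-\mathbb EH_kH_k^*)+(H_k\Xi_k^*+\Xi_kH_k^*)+(\Xi_k\Xi_k^*-I-D_0).$$

For (b), conjugate this identity by $B^{-1/2}$ and sum it against a real unit vector on $Q$. The first term is a Gaussian quadratic form with coefficient norm $O(L^2)$, by (F2) and (3). Also $|B^{-1/2}H_k|\lesssim1$. Given $h$, the other two terms are therefore a linear and a quadratic form with coefficient norms $\lesssim1$. All three are $\lesssim1$. Apply this to an orthonormal basis of the polynomials of degree at most $r$ on $Q$. Together with (3) and the bound on $D-D_0$, this gives (b).

For (c), put $Y=I+\operatorname{avg}_QH_kH_k^*$. Since $\sum_Q|Y^{-1/2}H_k|^2\le p|Q|$, both $\|Y^{-1/2}\operatorname{avg}_QH_k\Xi_k^*\|$ and $\|\operatorname{avg}_Q\Xi_k\Xi_k^*-I-D_0\|$ are $\lesssim|Q|^{-1/2}$. As $Y\succeq I$, it follows that $B_Q\succeq0.95Y+D_0$, which implies (c).

We work on $\mathcal E_0$ until the end of the proof.

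*Step 2: consequences of acceptance.* Let $Q$ be accepted, let $Q'\subset Q$ be dyadic of size $\Lambda^5$, and let $k\in Q'$. The mean of $g_{Q'}$ on $Q'$ is $B_{Q'}$. By (1), the mean of $g_Q$ on $Q'$ differs from it by $O(\Lambda^{-3/2})$ in $\|\cdot\|_{B_Q}$. By (F3), $g_Q$ varies by $O(\Lambda^{-2})$ on $Q'$. Thus
$$\|g_Q(k)-B_{Q'}\|_{B_Q}=O(\Lambda^{-3/2}),\qquad cB_Q\preceq B_{Q'}\preceq CB_Q.\tag{5}$$
With (a) and (c), this gives $g_Q(k)\succeq(1-O(\Lambda^{-3/2}))(D+0.9I)\succeq D+I/2$. Consequently, at every index, accepted or not,
$$\hat F_k\succeq I/2,\qquad \hat F_k\succeq G_k/(3\Lambda).\tag{6}$$
Least squares preserves averages, and Parseval's identity gives $M^{-1}\sum|J_k|^2\le\Lambda$. So $M^{-1}\sum\operatorname{tr}G_k\le3p\Lambda$, and $\mathcal E_0\subset\mathcal E$. On $\mathcal E$ we also have $\hat F_k\preceq G_k\preceq N^2I$.

*Step 3: the trace bound.* If $k$ lies in no accepted interval, then $\hat F_k\succeq c(1+|V_k|^2)I$. By (4),
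$$\mathbb E\frac{\operatorname{tr}F_k}{1+|V_k|^2}\le\int_0^1\min\{\operatorname{tr}F_k,2p/x\}\,dx=O(L).$$

Now fix one of the $O(L)$ dyadic intervals $Q\ni k$ of size at least $\Lambda^8$. Fix a dyadic $Q'\subset Q$ of size $\Lambda^5$ whose frequencies are more than $2\delta$ from $\omega_k$. The matrix $Y=I+\operatorname{avg}_{Q'}V_lV_l^*$ is independent of $V_k$. By (a) and (c), $Y$ and $B_{Q'}$ agree within a factor $O(\Lambda)$ in the matrix order.

Suppose $Q$ is maximal accepted. The test (1) on the singleton $\{k\}$ gives $J_k^*B_Q^{-1}J_k=O(\Lambda)$. By (5) and (6),
$$V_k^*Y^{-1}V_k\le C\Lambda^2,\qquad \hat F_k^{-1}\preceq C\Lambda^2Y^{-1}.$$
This case therefore contributes at most
$$C\Lambda^2\,\mathbb E\big[\operatorname{tr}(Y^{-1}F_k)\,1\{V_k^*Y^{-1}V_k\le C\Lambda^2\}\big]=O(\Lambda^4),$$
where we applied (4) given $Y$. Hence $\mathbb E[1_{\mathcal E_0}\operatorname{tr}(\hat F_k^{-1}F_k)]\lesssim1$.

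*Step 4: the error on the grid.* Put $\varphi_k=\operatorname{tr}(\hat F_k^{-1}F_k)-p-\log\det(\hat F_k^{-1}F_k)$. Split the indices in each $A^\circ$ into maximal dyadic intervals, of which there are at most two of each size. Call those of size at least $\Lambda^8$ *cores*. The number of cores and the number of indices outside the cores are both $\lesssim K$.

Every core $Q_0$ is accepted. Indeed, (b) and (F3) place $g_{Q_0}$, and hence $B_{Q_0}$, between $0.9(B+D)$ and $2.1(B+D)$. Applying (b) to $Q_0$ and to $Q'$ bounds the sum in (1) by $O(\Lambda)$. Finally, (c) gives $B_{Q_0}\succeq I/2$.

Let $Q\supset Q_0$ be maximal accepted. Averaging (5) gives $cB\preceq B_Q\preceq C\Lambda B$. On $Q_0$ we have
$$\hat F_k-F_k=(g_Q-g_{Q_0})+(g_{Q_0}-g-D)+(g-F_k).$$
So (1), (b) and (3) give $\sum_{Q_0}\|\hat F_k-F_k\|_B^2\lesssim1$. By (6), $\hat F_k\succeq cB/\Lambda$ on $Q_0$. Adding to $\varphi_k$ the same divergence with its arguments reversed, we find
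$$\varphi_k\le\operatorname{tr}\big(\hat F_k^{-1}(F_k-\hat F_k)F_k^{-1}(F_k-\hat F_k)\big)\le C\Lambda\|\hat F_k-F_k\|_B^2 .$$
Outside the cores, use $\varphi_k\le\operatorname{tr}(\hat F_k^{-1}F_k)+O(L)$ and Step 3. Altogether, $\mathbb E[1_{\mathcal E_0}\sum_k\varphi_k]\lesssim K$.

*Step 5: from the grid to the circle.* A maximal accepted interval either contains a core or meets no core. So the maximal accepted intervals and the unaccepted indices number $\lesssim K$ in total. Consider
$$\Delta(\omega)=\log\det\hat F(\omega)-\frac1M\sum_k\kappa(\omega-\omega_k)\log\det\hat F_k ,$$
which is $O(L)$ everywhere.

Suppose $\omega$ lies in the arc spanned by a maximal accepted $Q$, more than $\delta$ from its ends. By (F3) and (6), the matrices $\hat F_k$ with $|\omega_k-\omega|\le\delta$ agree within a factor $1+\eta$, where $\eta\lesssim1/|Q|$. Hence $\Delta(\omega)\lesssim1/|Q|$. The other frequencies have measure $\lesssim K/M$. It follows that $\int\Delta\lesssim K/M$.

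Operator convexity of the inverse gives $\int\operatorname{tr}(\hat F^{-1}d\nu)\le M^{-1}\sum_k\operatorname{tr}(\hat F_k^{-1}F_k)$. Therefore
$$\mathrm{IS}\le\frac1M\sum_k\varphi_k+\int\Delta+\Big(\frac1M\sum_k\log\det F_k-\int\log\det f\Big).$$
With Lemma 1, this gives $\mathbb E[1_{\mathcal E_0}\mathrm{IS}]\lesssim K/M$. On $\mathcal E\setminus\mathcal E_0$, the traces and $\mathrm{IS}$ are $O(N)$, so that event contributes $O(N^{-49})$. $\square$

### B.4 Proof of Lemma 3

For each fixed $\tau$, the data used by the receiver have the stationary law. We may therefore compute the losses for all values of $\tau$ on one stationary process.

Let $\mathcal G$ and $\mathcal P$ be generated by $(v_t,s_t)$ for $t<0$ and for $t<-M$, respectively. Both $\hat F$ and $\mathcal E$ are $\mathcal P$-measurable. Let $T$ and $\hat T$ be the covariances of $v_{[M]}$ under $\nu$ and $\hat F$.

Let $a_\tau\ge0$ be the expected KL divergence from the posterior of $s_\tau$ given $(\mathcal G,y_{0:\tau},s_{0:\tau-1})$ to $q^\flat$. That posterior has expected entropy at most $\mathbb H_\infty$, so the gap is at most $(2/M)\sum_\tau a_\tau$. Restricting to $\mathcal E$ and replacing $q^\flat$ by $q$ costs $O(N^{-2})$ in each term.

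The divergence between the posteriors of $s_\tau$ is at most that between the conditional laws of the pair $(s_\tau,y_\tau)$. We sum these by the chain rule and then apply data processing to the map from $v_{[M]}$ to $(s,y)_{[M]}$. This gives
$$\sum_\tau a_\tau\le O(1/N)+\mathbb E\big[1_{\mathcal E}\,\mathrm{KL}\big(\mathbb P(v_{[M]}\mid\mathcal G)\,\|\,\mathcal{CN}(0,\hat T)\big)\big].$$
The last expectation equals
$$\mathbb E\big[1_{\mathcal E}\big(\log\det\hat T+v_{[M]}^*\hat T^{-1}v_{[M]}-pM-\log\det T+\mathcal I\big)\big].$$
Put $\bar v_t=\mathbb E[v_t\mid\mathcal P]$. The covariance of $v_{[M]}$ given $\mathcal P$ is at most $T$. Hence
$$\sum_\tau a_\tau\le O(1/N)+\mathcal I+\mathbb E[1_{\mathcal E}\mathrm{KL}_M]+\mathbb E\big[1_{\mathcal E}\,\bar v_{[M]}^*\hat T^{-1}\bar v_{[M]}\big].\tag{7}$$
Here $\mathrm{KL}_n$ is the divergence between the laws of $n$ consecutive values under $\nu$ and under $\hat F$, with $\hat F$ held fixed.

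*The mismatch term.* The density $\hat F$ is a trigonometric polynomial of degree less than $M$. Under it, alternate blocks of length $M$ are independent. Divergence from a product law is superadditive, so $\mathrm{KL}_{2nM}\ge n\,\mathrm{KL}_M$.

Toeplitz sections satisfy $T_n(\hat F)^{-1}\preceq T_n(\hat F^{-1})$, by the Schur complement formula. Fejér's theorem gives $n^{-1}\operatorname{tr}(T_n(\hat F^{-1})T_n(\nu))\to\int\operatorname{tr}(\hat F^{-1}d\nu)$. With (F5), this shows $\limsup\mathrm{KL}_n/n\le\mathrm{IS}$. Thus $\mathrm{KL}_M\le2M\cdot\mathrm{IS}$, and this term is $\lesssim K$ by Lemma 2.

*The dependence term.* For $k\in[M]$, $|a|<M$ and $t\in[M]$, define
$$\bar v_{k,a}=\sum_{t'}w_{t'-a}\bar v_{t'}e(-t'\omega_k),\qquad (\Phi x)_t=\sum_{k,a}w_{t-a}e(t\omega_k)x_{k,a}.$$
Fourier inversion and $\sum w_t^2=1$ give $\bar v_{[M]}=\Phi(\bar v_{k,a}/M)$. The definition of $\hat F$ gives $\hat T=\Phi\operatorname{diag}(\hat F_k/M)\Phi^*$. Since $\Phi^*(\Phi Y\Phi^*)^{-1}\Phi\preceq Y^{-1}$ for $Y\succ0$,
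$$\bar v_{[M]}^*\hat T^{-1}\bar v_{[M]}\le\frac1M\sum_{k,a}\operatorname{tr}(\hat F_k^{-1}F_k)\,\chi_{k,a},\qquad \chi_{k,a}=\bar v_{k,a}^*F_k^{-1}\bar v_{k,a}.$$

Each $\chi=\chi_{k,a}$ is the squared norm of a centered Gaussian vector, so $\mathbb E[\chi\,1\{\chi>L^2\mathbb E\chi\}]\le N^{-10}\mathbb E\chi$. The trace is $O(N)$ on $\mathcal E$. Lemma 2 therefore bounds the expectation of each summand on $\mathcal E$ by $\lesssim\mathbb E\chi_{k,a}$, with no independence required.

Fix $a$, and let $\Gamma$ be the covariance of $\bar v_{a+[M]}$. By (F2), $\sum_k\mathbb E\chi_{k,a}\le O(L^2)\operatorname{tr}(T^{-1}\Gamma)$. Since $a>-M$,
$$\operatorname{tr}(T^{-1}\Gamma)\le-\log\det(I-T^{-1}\Gamma)=\mathbb I(v_{a+[M]};\mathcal P)\le\mathcal I .$$
There are fewer than $2M$ values of $a$, so the last term of (7) is $\lesssim\mathcal I$. Lemma 1 completes the proof. $\square$

### B.5 Proof of Lemma 4

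*Simulation.* Consider $N+1$ processors with $\lesssim1$ bits each. In a round, each processor applies a common Boolean circuit of size $\lesssim1$ to its memory and index, and then reads one processor at a computed address.

A transformer of polylogarithmic size simulates $\lesssim1$ such rounds exactly. Its ReLU layers compute the gates. For a read, the attention score is $L$ times the inner product of the $\pm1$ digits of the address and of the position. The target token receives weight $1-O(1/N)$, and a ReLU layer rounds the retrieved bits.

Successive ReLU ramps of width $2^{-2\beta}$ extract the input to $\beta$ binary places. They fail only if a coordinate exceeds $N$ in modulus or lies within $2^{-2\beta}$ of a multiple of $2^{-\beta}$. For $\beta\ge L^2$ this has probability $O(N^{-10})$, because the inputs have bounded densities and Gaussian tails.

It remains to run the receiver in this model. Shifts, broadcasts, dyadic sums and fast Fourier transforms take $\lesssim1$ rounds. The fits $g_Q$ come from $r+1$ dyadic moments and a rational linear system of size at most $r+1$. The tests (1) are run for one pair of scales at a time. This produces $G_k$, $\hat D$ and the entries of $T_G$.

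Let $\Omega=\hat\Sigma_s^{-1}$ and $x=(\Omega y_{0:\tau})_\tau$. Then $q(s)\propto\det(\Omega_{\tau\tau})\exp(-x^*\Omega_{\tau\tau}^{-1}x)$. So it suffices to apply $\Omega$ to $d+1$ vectors for each $s$.

We work on $\mathcal E$ and abbreviate $T_G$ to $T$. Then $I/2\preceq T\preceq N^2I$, and the diagonal blocks of $T$ are at most $\Lambda^2I$. We repeatedly use the following fact. If $Y\preceq Y'\preceq\rho Y$, then
$$Y^{-1}=\sum_{j\ge0}(I-Y'^{-1}Y)^jY'^{-1},\tag{8}$$
and the series converges at rate $1-1/\rho$.

*Applying $T^{-1}$.* Let $Y$ be a positive definite block Toeplitz matrix. Let $x$ and $z$ be the first and last block columns of $Y^{-1}$, and let $Z$ be the block down-shift. Deleting the first or the last block row and column of $Y$ leaves the same matrix. Comparing the two Schur complements gives the Gohberg–Heinig identity
$$Y^{-1}-ZY^{-1}Z^*=xx_0^{-1}x^*-Zzz_\tau^{-1}z^*Z^* .$$
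Summing its shifts expresses $Y^{-1}$ through products of triangular block Toeplitz matrices. Once $x$ and $z$ are known, $Y^{-1}$ can thus be applied by fast Fourier transforms.

Start with $Y=T+aI$, where $a$ is the least power of two above $N^2$, and find its two columns from (8) with $Y'=2aI$. Halve $a$ repeatedly, each time using the previous matrix as $Y'$. Finally pass from $T+I/2$ to $T$. There are $O(L)$ stages, each with $\rho=2$.

*Applying $(T^{-1}+X^*X)^{-1}$.* This matrix is at most $3I$. For a lower bound we use the matrix Chernoff inequality (Tropp, 2012): if independent $n\times n$ matrices $0\preceq Y_i\preceq I/\Lambda$ have total mean $I$, then $\sum Y_i\succeq I/2$ except with probability $ne^{-\Lambda/8}$.

Write $X^*X=\sum_t\Pi_t$, where $\Pi_t$ is the coordinate projection selected at time $t$. These projections are independent of each other and of $T$, and their sum has mean $I/S$. Put $A=\Lambda^3T^{-1}+I/S$. Then
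$$\|A^{-1/2}\Pi_tA^{-1/2}\|\le\Lambda^{-3}\|\Pi_tT\Pi_t\|\le1/\Lambda .$$
Apply the inequality to these matrices together with $\Lambda$ equal parts of $A^{-1/2}\Lambda^3T^{-1}A^{-1/2}$. It gives $\Lambda^3T^{-1}+X^*X\succeq A/2$, and hence $T^{-1}+X^*X\succeq I/(2S\Lambda^3)$. Requiring this for every candidate $s_\tau$ multiplies the failure probability by at most $S$. Now (8) applies with $Y'=3I$ and $\rho\lesssim1$.

*Applying $\Omega$.* The Woodbury identity gives
$$(I+XTX^*)^{-1}=I-X(T^{-1}+X^*X)^{-1}X^* .$$
On $\mathcal E$ we have $\hat\Sigma_s\succeq I/2$ and $0\preceq\hat D\preceq\Lambda I$. Thus $\hat\Sigma_s\preceq I+XTX^*\preceq(2\Lambda+3)\hat\Sigma_s$, and (8) applies once more.

Each of these $O(L)$ stages multiplies errors by $N^{O(1)}$. Polylogarithmically many terms and bits therefore give final error below $1/N$. The same precision implements an allowed acceptance rule. The total failure probability is below $N^{-2}$. $\square$

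### B.6 Proof of Corollary 6

Each cluster has at most two exceptional points: its atom, its band edges, or its peak. Count $0$ as exceptional too, and let $\omega_0$ be at distance $\rho$ from the exceptional points.

Near $\omega_0$, each scalar density is zero or a sum of positive terms. Each term is a constant times at most two factors of the form $(\pm(\omega-\omega'))^{-1/2}$ or $(1-\beta e(\pm(\omega-\omega')))^{-1}$, with $\omega'$ exceptional and $0\le\beta<1$. These factors have logarithmic derivatives $O(1/\rho)$. So each density is analytic, and within 10% of its value at $\omega_0$, on a complex disc of radius $c\rho$.

On the real interval of half that radius, the Taylor polynomials of degree $r$ have relative error $O(2^{-r})$. Since the cluster matrices are positive semidefinite, this interval is regular with $B=\frac34f(\omega_0)$. The gap between consecutive exceptional points is covered by $O(L)$ such intervals and two intervals of length at most $1/N$. Hence $K_N(\mu)=O(KL)$.

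For item 2, use Taylor polynomials on intervals of length $cN^{-1/(2\alpha+1)}$. For item 3, use constants on $O(N^{1/3})$ intervals whose length and oscillation are at most $cN^{-1/3}$. In both cases $f\succeq I$, so $B$ can be $\frac34f$ at the midpoint. Theorem 5 gives the three rates. $\square$

### B.7 Proofs of Theorems 8 and 9

By conditioning on the antennas that see only noise, we may take $d=1$. Write $y_t=h_tx_{s_t}+z_t$, with $h_t$ now scalar. The values $u_t=y_t\bar x_{s_t}$ equal $h_t$ plus white noise and are independent of the pilots.

*The prior.* Choose a block length $\ell\le N$, an integer $1\le K'\le\min(K,\ell/3)$, and a variance $a$. Put $G=\lfloor\ell/(3K')\rfloor$, and split $\{1,\dots,K'G\}$ into $K'$ groups of size $G$. Independently, each group is empty with probability $1/2$. Otherwise it has one uniformly chosen active index $j$, with gain $\theta_j\sim\mathcal{CN}(0,a)$. All other gains are zero. Set
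$$h_t=\ell^{-1/2}\sum_j\theta_je(jt/\ell),\qquad \sigma^2=K'a/\ell .$$
The context is the active set, and it lies in $\mathcal M_K$ when $\sigma^2\le P/S$. On any block of $\ell$ consecutive times, the unitary Fourier coefficients of $u$ are independent $\mathcal{CN}(\theta_j,1)$ variables given the gains.

*Reduction to squared error.* Let $n\ge N$. Given $h_n=h$ and $y_n=y$, the posterior of the symbol $0$ is
$$p_0(y,h)=\frac{e^{2\operatorname{Re}(\bar yh)}}{\sum_se^{2\operatorname{Re}(\bar yhx_s)}}=\frac1S+\frac2S\operatorname{Re}(\bar yh)+O(|h|^2)\qquad(|y|\le2).$$
Given the context, least squares on full blocks predicts $h_n$ with mean squared error at most $2K'/N$. Therefore
$$\mathbb H_n-\mathbb H[s_n\mid y_n,h_n]\le\mathbb I(y_n;h_n\mid s_n,\text{examples})\le2K'/N .$$
The quantity $\mathcal L_n-\mathbb H[s_n\mid y_n,h_n]$ is an expected KL divergence, to which we apply Pinsker's inequality. When $|h_n|\le1$, the query has density at least $e^{-9}/\pi$ on $|y|\le2$. Also $\mathbb P(|h_n|>1)\le\mathbb E|h_n|^4\le2\sigma^4$. Averaging over the prior, we obtain
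$$\mathbb E[\mathcal L_n-\mathbb H_n]\ge c\int_{1\le|y|\le2}\mathbb E\big(\operatorname{Re}(\bar yh_n)-\psi_n(y)\big)^2dy-C\sigma^4-\frac{2K'}N.\tag{9}$$
Here $\psi_n(y)=(Sq(0)-1)/2$ is computed with the query fixed at $y$.

We will use the two-point bound
$$\tfrac12\mathbb E_+|x-\psi|^2+\tfrac12\mathbb E_-|x+\psi|^2\ge|x|^2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{10}$$

*Proof of Theorem 8.* Take $\ell=n=N$, so that $h_N=N^{-1/2}\sum_j\theta_j$. The groups are independent given the data, so their posterior variances add.

The law of a group with gain $\theta$ at a uniform index has $\chi^2$ divergence $(e^{2|\theta|^2}-1)/G$ from that of an empty group. If $G\ge4e^{4a}$ and $|\theta|^2\le2a$, the laws for $\theta$ and $-\theta$ are therefore within $1/2$ in total variation. By (10), the first term of (9) is at least $c\sigma^2$, with $c$ independent of $a$.

Choose $a$ to be a large constant, so that $2K'/N=2\sigma^2/a$ is absorbed. Then take $K'=\min(K,\lfloor c'N\rfloor)$, with $c'$ small enough that $G\ge4e^{4a}$, that $\sigma^2\le P/S$, and that $C\sigma^4$ is absorbed. $\square$

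*Proof of Theorem 9.* Take $\ell=\lceil100\sqrt{bN}\rceil$ and $a=1/(400L)$, and fix the query $y$ and the pilots. Cut the times before $N$ into $\lceil N/\ell\rceil$ blocks, padding the first with ignored samples. Let $Y_{ij}$ be coefficient $j$ of block $i$, and let $Z_i$ be the state after that block. Let $Z$ consist of all these states and of $u_N,\dots,u_{N+\ell-1}$.

Let $\mathbb P_{j,\theta}$ be the joint law of $Z$ and the gains of the other groups, given that index $j$ is active with gain $\theta$. Let $\mathbb P_{j,0}$ be the same law when the group of $j$ is empty. We claim that, for $|\theta|^2\le2a$,
$$\operatorname{avg}_j\mathrm{TV}(\mathbb P_{j,\theta},\mathbb P_{j,-\theta})\le1/4.\tag{11}$$

The likelihood ratio of $\mathcal{CN}(\theta,1)$ to $\mathcal{CN}(0,1)$ lies in $[e^{-1/2},e^{1/2}]$ on the disc $|Y|^2\le9L$. Replace it by $1$ outside this disc and renormalize. The new ratio $\rho$ lies in $[1/2,2]$, and the change costs $O(N^{-2})$ in total variation per block.

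After this change, the likelihood ratio of $Z_i$, given the earlier states and the other gains, is
$$R_i=\mathbb E_{j,0}[\rho(Y_{ij})\mid Z_{\le i},\text{gains}].$$
It has mean one, and $-\log R_i\le1-R_i+(R_i-1)^2$. Apply Pinsker's inequality to the conditional law of $Y_{ij}$. The KL divergence from the null law of the states to the modified law is then at most
$$2\sum_i\mathbb I_{j,0}(Y_{ij};Z_i\mid Z_{<i},\text{gains})\le4\sum_i\mathbb I(Y_{ij};Z_i\mid Z_{<i},\text{gains}).$$
The inequality holds because the group is empty with prior probability $1/2$.

Given $Z_{<i}$ and the gains, the $Y_{ij}$ are independent over $j$. The last mutual informations therefore sum over $j$ to at most $b$. There are at least $\ell/6$ indices, so the average divergence is at most $48bN/\ell^2\le0.0048$. Revealing the final block adds $O(|\theta|)=o(1)$ in total variation. Pinsker's inequality and the triangle inequality prove (11).

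For item 1, take $K'=1$ and apply (10) with $x=\ell^{-1/2}\operatorname{Re}(\bar y\theta e(jN/\ell))$. We have $x^2\le|y\theta|^2/\ell$, and its average over the phase of $\theta$ is half of that bound. By (11), the first term of (9) at $n=N$ is at least $c\sigma^2$.

For item 2, take $K'=\min(K,\lfloor\ell/3\rfloor)$. Each $\psi_n(y)$ with $N\le n<N+\ell$ is a function of $Z$. Let $\hat\psi_j$ be the Fourier coefficients of this sequence. All active indices lie in $(0,\ell/3]$, so Bessel's inequality gives
$$\sum_n\big(\operatorname{Re}(\bar yh_n)-\psi_n(y)\big)^2\ge\sum_{j=1}^{K'G}|\bar y\theta_j/2-\hat\psi_j|^2 .$$
Each index is active with probability $1/(2G)$. By (10) and (11), the right side has expectation at least $cK'a$. The first term of (9), averaged over $n$, is therefore at least $c\sigma^2$.

In both cases $\sigma^2\le a=o(1)$. Moreover $K'/N=400L\sigma^2\ell/N$ is a small multiple of $\sigma^2$, because $b\le cN/L^2$. So (9) gives a gap of at least $c\sigma^2=cK'a/\ell$, which is the claimed bound. $\square$
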